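# Clients That Agree near Stationary Points Can Need Exponentially Many Rounds: Tight Bounds for Federated Learning under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

EPISODE (Crawshaw et al., 2023) solves nonconvex federated problems with $(L_0,L_1)$-smooth clients under a heterogeneity bound that holds at every point. Under ordinary smoothness, no such bound is needed. We determine how far it can be weakened under relaxed smoothness. Suppose that client gradients are bounded at the initial point, and that the heterogeneity bound holds only where the global gradient has norm at most $s$. We find the number of communication rounds needed to reach an $\epsilon$-stationary point, up to universal constants and for every noise level. With initial gap $\Delta$, the answer contains the factor $\exp\big(L_1\Delta/(s+\max\{s,\epsilon\})\big)$. In particular, clients whose gradients are identical at the initial point and at all $\epsilon$-stationary points can force $\exp(L_1\Delta/(2\epsilon))$ rounds. The lower bound covers all randomized algorithms with any number of local steps. We also show that relaxed smoothness is a borderline case. If curvature grows like the $\alpha$-th power of the gradient norm, the complexity is polynomial for $\alpha<1$ and infinite for $\alpha>1$.

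## 1 Introduction

Relaxed smoothness (Zhang et al., 2020) allows the Hessian of a loss to grow linearly with its gradient. On one machine it costs little, since clipped and normalized methods keep the rates of the smooth case. Crawshaw et al. (2023) brought this model to Federated Learning (FL) with heterogeneous data. Their algorithm, EPISODE, finds stationary points of $f=\frac1N\sum_i f_i$ when each $f_i$ is $(L_0,L_1)$-smooth and

$$\|\nabla f_i(x)\|\le \kappa+\rho\|\nabla f(x)\| \tag{1}$$

holds for all $i$ and all $x$. Its guarantee depends on $L_1\kappa$. In contrast, the guarantees of minibatch SGD and SCAFFOLD (Karimireddy et al., 2020) for smooth losses do not need (1).

Some control of heterogeneity is necessary. Liang & Luo (2026) show that without any, no dimension-free complexity bound exists. Their clients, however, disagree by an arbitrarily large amount everywhere, including at the initial point and at every solution. Analyses of smooth FL often measure heterogeneity only at those places. This raises a quantitative question: **on which set must (1) hold, and what does it cost to shrink that set?** Our contributions are as follows (see also Table 1).

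- We determine the minimax number of rounds when (1) is required only on $\{\|\nabla f\|\le s\}$ and client gradients are bounded at the initial point. The exponent, the prefactor and the dependence on noise are all tight.
- We show that the factor $L_0+L_1\kappa$ is unavoidable even when (1) holds everywhere. It multiplies the leading stochastic term as well as the deterministic one.
- We prove a trichotomy for clients with $\|\nabla^2f_i\|\le L_0+L_1\|\nabla f_i\|^\alpha$ that agree at all $\epsilon$-stationary points. The noiseless complexity is $\Theta(\epsilon^{-(2-\alpha)/(1-\alpha)})$ for $\alpha<1$, exponential for $\alpha=1$, and infinite for $\alpha>1$.

**Table 1.** Rounds needed by $N$ clients that each make $I$ queries per round, with noise level $\sigma$. Here $\Gamma=L_0+L_1\kappa$, $m=\max\{s,\epsilon\}$ and $\mathcal B(a)=1+\sigma^2/(NIa^2)$. The last two rows take $\rho\ge4$.

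| Source | Clients | Where heterogeneity is bounded | Rounds |
|---|---|---|---|
| SCAFFOLD | $L$-smooth | no global bound | $O\big(\frac{\Delta L}{\epsilon^2}\mathcal B(\epsilon)\big)$ |
| EPISODE (see Remark 2) | $(L_0,L_1)$-smooth | everywhere | $O\big(\frac{\Delta L_0\sigma^2}{NI\epsilon^4}+\frac{\Delta(\Gamma+L_1\sigma)}{\epsilon^2}(1+\frac\sigma\epsilon)\big)$ |
| Liang & Luo (2026) | $(L_0,L_1)$-smooth | nowhere | no finite bound |
| This work | $(L_0,L_1)$-smooth | everywhere | $\Omega\big(\frac{\Delta\Gamma}{\epsilon^2}\mathcal B(\epsilon)\big)$ |
| This work | $(L_0,L_1)$-smooth | at $x_0$ and where $\lVert\nabla f\rVert\le s$ | $\Theta\big(\frac{\Delta\Gamma}{\epsilon^2}\mathcal B(\epsilon)+\frac{\Gamma}{L_1m}e^{L_1\Delta/(s+m)}\mathcal B(m)\big)$ |

## 2 Related Work

**Relaxed Smoothness.** On one machine, the noiseless rate $\epsilon^{-2}$ persists for curvature exponents $\alpha\le1$ (Chen et al., 2023) and even $\alpha<2$ (Li et al., 2023). Liang & Luo (2026) give tight stochastic bounds for $\alpha=1$. Their impossibility result for finite sums is the closest work to ours. It adds large linear terms that cancel in the average, which permits each summand a large curvature. We use this device too, with a slope that must rise and then fall again. Rudomanov et al. (2026) study the complexity of convex finite sums.

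**Federated Learning.** Luo et al. (2025) note that averaging does not preserve relaxed smoothness. They, and Bo & Wang (2026), prove decentralized upper bounds under global heterogeneity conditions. Demidovich et al. (2024) avoid such conditions by assuming that each client loss is bounded below and that $f$ itself is relaxed smooth. For smooth losses, Patel et al. (2022) prove nonconvex lower bounds, and Patel et al. (2024) study convex problems with heterogeneity bounded only at the optima.

**Lower Bound Techniques.** Our chain and its random embedding adapt those of Carmon et al. (2020). Dividing the links by parity goes back to Arjevani & Shamir (2015), and confining the noise to the front of a chain to Arjevani et al. (2023). We keep the noise almost surely bounded by sampling one coordinate from a block, in the spirit of finite-sum constructions (Fang et al., 2018). We claim no priority for that ingredient. Fazla et al. (2026) place a chain at the end of a long slope to exploit distance-dependent variance. Our main new construction is a hidden continuation of such a slope, which carries all small-gradient points back to a region where the clients agree.

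## 3 Problem Setup and Preliminaries

**Notations.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change between occurrences. For a family $h_i(\cdot;\xi)$, omitting $\xi$ means taking the expectation, and also omitting $i$ means averaging over clients. The *noise* of the family is $\sup\|\nabla h_i(\cdot;\xi)-\nabla h_i\|$. We write $f_i=\mathbb E F_i(\cdot;\xi)$. Throughout, $N\ge2$, $L_1>0$, $\kappa\ge0$, $\rho\ge1$ and $\Gamma=L_0+L_1\kappa$.

**Definition 1.** An $R$-round algorithm lets each client query $\nabla F_i(x;\xi)$ at $I$ points per round, with independent samples. A query may depend on shared randomness, on all replies from earlier rounds, and on that client's earlier replies in the current round. The output $\hat x$ may depend on all replies. For a class of instances, $R^*$ is the least $R$ such that, in every dimension, some algorithm achieves $\mathbb P(\|\nabla f(\hat x)\|\le\epsilon)\ge2/3$ on every instance.

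**Assumption 1.**

1. Each $f_i$ is $C^2$ and satisfies $\|\nabla^2f_i\|\le L_0+L_1\|\nabla f_i\|$.
2. The function $f$ attains its minimum $f^*$, and $f(x_0)-f^*\le\Delta$.
3. Stochastic gradients are unbiased and have noise at most $\sigma$.

**Assumption 2 (level $s\ge0$).** For every $i$:

- (a) $\|\nabla f_i(x_0)\|\le\kappa+L_0/L_1$.
- (b) Inequality (1) holds on $S=\{x:\|\nabla f(x)\|\le s\}$.

**Remark.** Assumption 1 corresponds to parts (i)–(iii) of the assumption in Crawshaw et al. (2023), and Assumption 2 localizes their part (iv). For $\kappa=0$ and $\rho=1$, condition (b) says that all client gradients coincide on $S$. One round of EPISODE takes two rounds in Definition 1.

## 4 Lower Bound, Algorithm and Analysis

### 4.1 Main Challenges and Design

**Main Challenges.** Client gradients can grow by a factor $e^{L_1r}$ over a distance $r$ while cancelling in the average. The curvature of $f$ can grow with them. Let $m=\max\{s,\epsilon\}$. Descending a distance $r$ with slope above $m$ uses $mr$ of the gap, and a point at distance $r$ from $S$ has a remaining gap of at least $sr$. This suggests that the worst relevant curvature is $\Gamma e^K$, where

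$$K=\frac{L_1\Delta}{s+m}.$$

Placing a hard problem at the point of largest curvature is not enough, because its stationary points would violate Assumption 2. The descent must continue until the clients agree again. But an algorithm may query anywhere, so it could jump over the hard problem to the end of the descent.

**Instance Design.** We use two lanes along a coordinate $t$. The visible lane is V-shaped, and both of its sides lead to a chain of length about $\Gamma e^K/(L_1m)$ at the bottom. Solving the chain reveals a coordinate $w$ that leads to a second lane. That lane keeps descending where the visible one rises. There must be no saddle point between the lanes, and a long sideways detour would weaken the exponent. We therefore join the lanes across a cone of angle about $K^{-1/2}$.

**Algorithm Design.** Replacing $f_i(x)$ by $\frac{L_1}{m}f_i(x/L_1)$ gives *normalized units*. In these units

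$$L_1=1,\qquad \max\{s,\epsilon\}=1,\qquad \Delta=(1+s)K,$$

and $\Gamma$ stands for the original $\Gamma/(L_1m)$.

A *walk* with parameters $(\tau,\gamma,\nu)$ takes the steps $z_{k+1}=z_k-\gamma g_k/\|g_k\|$ for $0\le k<\tau$, and stays put if $g_k=0$. Here $g_k$ averages the stochastic gradients at $z_k$ from $\lceil\mathcal B(\nu)\rceil$ rounds. Losing a constant fraction of the descent in every phase would change the exponent. The algorithm is therefore most accurate in the phases that are cheapest.

**Algorithm 1 (normalized units).** Set

$$J=\lceil\Delta\rceil+2,\qquad \theta_j=\frac{1}{200(1+|j-K|)^{2}},\qquad \lambda_j=3\Gamma e^{K-|j-K|+9}.$$

For $j=0,\dots,J-1$:

1. *Coarse walk.* Walk from $x_j$ with $\tau=\lceil\lambda_j/\theta_j\rceil$, $\gamma=1/\tau$ and $\nu=\theta_j^3$.
2. Draw $\lceil\theta_j^{-2}\rceil$ independent uniform indices $k<\tau$. If none has $\|g_k\|\le1-\theta_j$, set $x_{j+1}=z_\tau$ and start the next phase.
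3. Otherwise let $z=z_k$ for such an index. If $\epsilon=1$, return $z$.
4. *Fine walk.* Walk from $z$ with $\tau=\lceil3\Gamma e^6(100/\epsilon)^2\rceil$, $\gamma=100/(\epsilon\tau)$ and $\nu=\frac{\epsilon}{2000}\min\{1,\sqrt{\tau/J}\}$. At the first $k$ with $\gamma\sum_{l\le k}\|g_l\|\ge4$, set $x_{j+1}=z_{k+1}$ and start the next phase. If there is no such $k$, return a uniformly random $z_k$ with $k<\tau$.

If all phases finish, return $x_J$.

### 4.2 Main Results

**Theorem 1.** There are universal constants $c_0\in(0,1)$ and $K_0$ with the following property. Suppose $m\le L_1\Delta$ and $L_1\rho m\le c_0\Gamma$, and define

$$R_{\rm poly}=\frac{\Delta\Gamma}{\epsilon^2}\Big(1+\frac{\sigma^2}{NI\epsilon^2}\Big),\qquad R_{\exp}=\frac{\Gamma}{L_1m}\exp\Big(\frac{L_1\Delta}{s+m}\Big)\Big(1+\frac{\sigma^2}{NIm^2}\Big).$$

For the class given by Assumptions 1 and 2:

- (i) Algorithm 1 gives $R^*\le C(R_{\rm poly}+R_{\exp})$.
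- (ii) If $K\ge K_0$, then $R^*\ge cR_{\exp}$. When $\kappa=0$, the hard instances have identical client gradients on $S\cup\{x_0\}$.
- (iii) If $\rho\ge4$, then $R^*\ge cR_{\rm poly}$, even on instances that satisfy (1) everywhere.

Consequently, $R^*=\Theta(R_{\rm poly}+R_{\exp})$ for every $\rho\ge4$.

**Remark 1.** Take $\rho\ge4$ and $\sigma=0$, fix all parameters except $s$ and $\epsilon$, and let $\epsilon\to0$.

1. When $s=0$, we get $R^*=\Theta(\epsilon^{-1}e^{L_1\Delta/\epsilon})$. The upper bound uses only Assumption 2(a) in this case. Agreement at all exact stationary points therefore saves at most a constant factor.
2. When $s=\epsilon$, we get $R^*=\Theta(\epsilon^{-1}e^{L_1\Delta/(2\epsilon)})$. Agreement at every acceptable output only halves the exponent.
3. When $s=\beta L_1\Delta/\log(1/\epsilon)$, we get $R^*=\Theta(\epsilon^{-2}+\epsilon^{-1/(2\beta)}\log(1/\epsilon))$. The $\epsilon^{-2}$ rate of EPISODE is attainable if and only if $\beta>1/4$. For fixed $\sigma>0$, the rate $\epsilon^{-4}$ is attainable if and only if $\beta>1/8$.

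**Remark 2.** Part (iii) limits improvements under the original assumptions of EPISODE, and it is tight. If (1) holds everywhere, then $f$ is $(\Gamma,\rho L_1)$-smooth. Liang & Luo (2026, Theorem 5.1) show that minibatch normalized SGD reaches $\mathbb E\|\nabla f\|\le\epsilon$ on an $(L_0,L_1)$-smooth function with $O(\Delta(L_0+L_1\epsilon)\epsilon^{-2}(1+\sigma^2/\epsilon^2))$ stochastic gradients. Treating a round as one gradient of variance $\sigma^2/(NI)$ gives $O(R_{\rm poly})$ rounds. So the $\epsilon^{-3}$ term of EPISODE can be removed, while $L_1\kappa$ cannot.

The stated leading term of EPISODE has $L_0$ in place of $\Gamma$. Its proof applies the $(L_0,L_1)$ descent inequality to $f$, although relaxed smoothness is listed only for the $f_i$. Part (iii), with $L_1\kappa\gg L_0$ and $\epsilon\to0$, shows that this leading term cannot hold without an extra hypothesis. If $f$ is also assumed $(L_0,L_1)$-smooth, minibatch normalized SGD needs no heterogeneity bound at all.

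**Theorem 2.** Replace Assumption 1.1 by $f_i\in C^2$ and $\|\nabla^2f_i\|\le L_0+L_1\|\nabla f_i\|^\alpha$. Take $\sigma=0$, and impose Assumption 2 with $\kappa=0$, $\rho=1$ and $s=\epsilon$. For fixed $\alpha,L_0,L_1,\Delta>0$ and all sufficiently small $\epsilon$,

$$R^*=\begin{cases}\Theta\big(\epsilon^{-(2-\alpha)/(1-\alpha)}\big),&\alpha<1,\\ \Theta\big(\epsilon^{-1}e^{L_1\Delta/(2\epsilon)}\big),&\alpha=1,\\ \infty,&\alpha>1.\end{cases}$$

The implied constants do not depend on $N$ or $I$.

### 4.3 Proof Sketch of Theorem 1

This section states the four lemmas behind the theorem. Complete proofs are in Appendices B and C. The upper bound rests on two distance estimates.

**Lemma 1.** Under the hypotheses of Theorem 1, in normalized units,

$$\|\nabla^2f(x)\|\le3\Gamma e^{\operatorname{dist}(x,\,S\cup\{x_0\})}\qquad\text{and}\qquad s\cdot\operatorname{dist}(x,S)\le f(x)-f^*.$$

Each phase of Algorithm 1 lowers $f$ by almost $1$. Lemma 1 then shows that the curvature bound rises for about $K$ phases and falls afterwards. The coarse walks therefore cost a constant times the most expensive one.

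For the lower bound, split $y\in\mathbb R^{Tn+1}$ into $T$ blocks of size $n$ and a last block, numbered $T+1$, with a single coordinate $w$. Call a block $j\le T$ *quiet* if at most $n/6$ of its coordinates exceed $n^{-1/2}$ in absolute value.

**Lemma 2 (chain).** For all integers $T,n\ge1$ there are $C^2$ functions $P_i(y;\xi)$, with $\xi$ uniform on $[n]$, such that:

- (a) $|P|\le T+1$, $|P_i|\le3(T+1)$, $\|\nabla P_i\|\le C\sqrt T$, $\|\nabla P_i(0)\|\le C$ and $\|\nabla^2P_i\|\le C$.
- (b) Each $\partial_kP_i$ is nonpositive and vanishes when $y_k\ge4$. Also $\|\nabla P_i\|\le3\|\nabla P\|$.
- (c) $\|\nabla P\|\ge1/14$ whenever $|w|\le2$.
- (d) The function $Z=P_i(\cdot;\xi)-P_i$ satisfies $|Z|+\|\nabla Z\|\le C\sqrt{n-1}$.
- (e) Suppose block $j$ is quiet or $j=T+1$. The part of $\nabla P_i(y;\xi)$ in block $j$ vanishes if $i\not\equiv j\pmod 2$, and also if $j\ge2$ and block $j-1$ is quiet. It has at most one nonzero entry if blocks $j,\dots,T$ are all quiet.

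We say that a $C^2$ family $h_i(t,y;\xi)$ is *driven by the chain* if it has three properties.

- (D1) Each $\nabla h_i$ is bounded and $h$ is bounded below. Either $h$ is independent of $t$, or $h\to\infty$ uniformly in $y$ as $|t|\to\infty$.
- (D2) For some $Y>0$, each $\partial_{y_k}h_i$ is nonpositive and vanishes when $y_k\ge Y$.
- (D3) For some $\lambda,\delta_0>0$, we have $\partial_{y_k}h_i(t,y;\xi)=0$ whenever $|y_k|\le\delta_0$ and $(\partial_kP_i)(\lambda y;\xi)=0$.

These properties survive rescaling. They also survive the addition of Lipschitz $C^2$ functions of $t$ that sum to zero over the clients. The next lemma hides $w$ from every algorithm.

**Lemma 3 (embedding).** Let $h_i$ be driven by the chain, with noise at most $\sigma$. Suppose $\|\nabla^2h_i\|\le\ell(|\partial_th_i|)-\mu$ for a nondecreasing function $\ell$ and some $\mu>0$. For any $\eta,\delta\in(0,1)$ there are a dimension $d$ and a random instance

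$$F_i(t,z;\xi)=h_i(t,y(z);\xi)+Q(z),\qquad z\in\mathbb R^d,$$

where $y(\cdot)$ is $1$-Lipschitz, $y(0)=0$, and $Q\ge0$ vanishes near $0$, such that:

- (a) The noise is at most $\sigma$, $\|\nabla^2f_i\|\le\ell(\|\nabla f_i\|)$, and $f$ attains its minimum.
- (b) $\|\nabla f(t,z)\|\ge(1-\eta)\big(\|\nabla h(t,y(z))\|^2+\|\nabla Q(z)\|^2\big)^{1/2}$.
- (c) Any algorithm with $R\le\frac T{12}(1+\frac n{NI})$ outputs a point with $|w|\le\delta$ with probability at least $0.9$.

The last lemma builds the two lanes.

**Lemma 4 (two lanes).** There is a universal $C_1$ with the following property. For all $K\ge2C_1+12$, $s\in[0,1]$ and $T,n\ge1$, with $D=K-C_1$, some family $\tilde h_i$ driven by the chain satisfies:

- (a) $\tilde h(-D,0)-\inf\tilde h\le(1+s)K$.
- (b) $\|\nabla\tilde h\|\ge s+\frac1{2K}$ whenever $t\le D$. Also $\|\nabla\tilde h\|\ge1+\frac1K$ whenever $|w|\le1/(3000\sqrt K)$.
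- (c) $\tilde h_i=\tilde h$ for $|t|\ge3$. Moreover $|\partial_t\tilde h_i|\le C$, $\|\nabla\tilde h(-D,0)\|\le C$, and the noise is at most $C\sqrt{n-1}$.
- (d) $\|\nabla^2\tilde h_i\|\le C\big(1+K\mathbf 1(|t|\le K/2)+T\mathbf 1(|t|\le3)\big)$.

By (b), the region $t\le D$ contains no point of $S$, so the clients may disagree there. We add cancelling slopes that rise exponentially from $t=-D$ to $t=0$ and fall back by $t=D$. They pay for the curvature in (d) with $T$ of order $\Gamma e^K$.

## 5 Conclusion

Under relaxed smoothness, heterogeneity at the initial point and at the solutions does not keep federated learning efficient. Within Assumption 2, the polynomial rates of the globally bounded case survive only if heterogeneity is controlled up to gradient level of order $L_1\Delta/\log(1/\epsilon)$. Theorem 1 gives the exact price of any smaller level. As usual for dimension-free lower bounds, the dimension of our instances grows with the number of queries. We do not determine the polynomial term for $\rho<4$, and Algorithm 1 needs to know the problem parameters.

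## A Preliminaries

Let $\psi(v)=10v^3-15v^4+6v^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^2$, and $\psi'(v)=30v^2(1-v)^2$ on $[0,1]$. Hence $0\le\psi'\le2$, and $\psi'\ge1$ on $[1/4,3/4]$. Since $\psi'$ increases on $[0,1/2]$, we have $\psi(v)\le v\psi'(v)$ there. By symmetry,

$$\min\{\psi,1-\psi\}\le\psi'\quad\text{on }\mathbb R. \tag{2}$$

Fix numbers $\zeta_1,\dots,\zeta_N$ with $\sum_i\zeta_i=0$ and $|\zeta_i|\in\{1/2,1\}$. One can use pairs $(1,-1)$, together with one triple $(1,-\frac12,-\frac12)$ if $N$ is odd.

## B Proof of Lemmas in Section 4.3

### B.1 Proof of Lemma 1

Let $\Lambda(x)=\Gamma+\frac1N\sum_i\|\nabla f_i(x)\|$, so that $\|\nabla^2f\|\le\Lambda$. Along a unit-speed line, $|\Lambda'|\le\Lambda$ almost everywhere. Thus $\Lambda(x)\le e^{\|x-x'\|}\Lambda(x')$. On $S\cup\{x_0\}$ we have $\Lambda\le3\Gamma$, because $\kappa\le\Gamma$ and $\rho s\le\Gamma$. This proves the first bound.

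The second bound is Ekeland's (1974) principle, and it is trivial for $s=0$. For $s>0$, let $x'$ minimize the coercive function $f(\cdot)+s\|\cdot-x\|$. Then $\|\nabla f(x')\|\le s$ and $s\|x'-x\|\le f(x)-f(x')$. ∎

### B.2 Proof of Lemma 2

Let $n_j$ be the size of block $j$, and put $\hat y_{jk}=\sqrt{n_j}\,y_{jk}$. Define

$$v_{jk}=\psi\Big(\frac12+\frac{\hat y_{jk}}8\Big),\qquad v_j=\frac1{n_j}\sum_kv_{jk}.$$

Define the gates

$$G_j^\pm=\psi\Big(\frac6n\sum_k\psi(\pm\hat y_{jk}-1)-1\Big)\quad(1\le j\le T),\qquad G_0^+=1,\qquad G_0^-=0.$$

Set $G_j=G_j^++G_j^-$, $\Sigma_j=\sum_{k=j}^TG_k$ and $\omega_j=G_{j-1}e^{-\Sigma_j}$. For $1\le j\le T+1$, the $j$-th link is

$$A_j(y;\xi)=-G^+_{j-1}v_j+G^-_{j-1}(1-v_j)+\omega_j(v_j-v_{j\xi}),$$

where the last term is omitted for $j=T+1$. That term has mean zero. Let $N_i$ be the number of clients with the same parity as $i$, so that $N/N_i\le3$. Put

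$$P_i(y;\xi)=\frac N{N_i}\sum_{j\equiv i\ (\mathrm{mod}\ 2)}A_j(y;\xi).$$

Then $P$ is the sum of the mean links $A_j$.

**(a)** An average $\frac1{n_j}\sum_k\phi(\hat y_{jk})$ has gradient norm at most $\sup|\phi'|$ and Hessian norm at most $\sup|\phi''|$. So each mean link has gradient and Hessian bounded by $C$, and it takes values in $[-1,1]$. Mean links of equal parity depend on disjoint sets of coordinates, which gives the global bounds. At $y=0$, only the first link has a nonzero gradient.

**(b)** In each coordinate, $v_j$ and $G_j^+$ are nondecreasing and $G_j^-$ is nonincreasing. All three are constant in that coordinate once it is at least $4$. So every mean link has nonpositive partial derivatives that vanish beyond $4$. It follows that $|\partial_kP_i|\le3|\partial_kP|$.

**(c)** Take the first block $j$ in which at least a third of the coordinates satisfy $|\hat y_{jk}|\le2$. It exists because $|w|\le2$. If $j>1$, more than a third of the coordinates of block $j-1$ have $|\hat y|>2$ with a common sign. Hence $G_{j-1}\ge1$, and this also holds for $j=1$. Every coordinate of block $j$ with $|\hat y_{jk}|\le2$ therefore has partial derivative at most $-1/(8\sqrt{n_j})$. So $\|\nabla P\|\ge1/(8\sqrt3)\ge1/14$.

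**(d)** If $n=1$, then $Z=0$. Suppose $n\ge2$. Since $G\le3(1-e^{-G})$ on $[0,2]$, we have $\omega_j\le3(e^{-\Sigma_j}-e^{-\Sigma_{j-1}})$. Therefore

$$\sum_{j\le k}\omega_j\le3e^{-\Sigma_k}\le3\qquad(k\le T+1).$$

Thus $|Z|\le9$, and differentiating the factors $v_j-v_{j\xi}$ contributes at most $C\sqrt n$ to $\|\nabla Z\|$.

The derivative of $Z$ with respect to $G_k$ has absolute value at most $3(e^{-\Sigma_{k+1}}+\sum_{j\le k}\omega_j)\le12e^{-\Sigma_{k+1}}$. The vectors $\nabla G_k$ are mutually orthogonal. They satisfy $\|\nabla G_k\|^2\le CG_k$, because $G_k$ is nonnegative with bounded Hessian. The remaining part of $\nabla Z$ therefore has squared norm at most $C\sum_k\omega_{k+1}\le C$.

**(e)** A quiet block has $G_j^\pm=0$, and hence $\nabla G_j^\pm=0$. Block $j$ enters links other than $A_j$ only through these gates. So the gradient in block $j$ is zero for $i\not\equiv j$. For $i\equiv j$ it equals

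$$-\frac N{N_i}G_{j-1}\big[(1-e^{-\Sigma_j})\nabla v_j+e^{-\Sigma_j}\nabla v_{j\xi}\big],$$

where the bracket is $\nabla v_{T+1}$ if $j=T+1$. This vanishes when $G_{j-1}=0$, and it has at most one nonzero entry when $\Sigma_j=0$. ∎

### B.3 Proof of Lemma 3

Let $d_0=Tn+1$, and let $U$ consist of the first $d_0$ columns of a Haar-random orthogonal $d\times d$ matrix $O$. For a large radius $B$, define

$$\pi(z)=\frac z{\|z\|}\int_0^{\|z\|}\psi(3-r/B)\,dr,\qquad Q(z)=\sqrt B\int_0^{\|z\|}\psi(r/B-1)\,dr,\qquad y(z)=U^\top\pi(z).$$

The map $\pi$ is the identity for $\|z\|\le2B$. It is $1$-Lipschitz, has norm at most $3B$, and has second derivative bounded by $C/B$. Also $\|\nabla^2Q\|\le C/\sqrt B$. We choose $B$ first, independently of $d$.

**(a)** Composition with a $1$-Lipschitz map does not increase the noise. By the chain rule and (D1), $\|\nabla^2f_i\|\le\|\nabla^2h_i\|+\mu$ for large $B$. Since $\partial_tf_i=\partial_th_i$, this is at most $\ell(\|\nabla f_i\|)$. The minimum is attained by (D1) and the coercivity of $Q$.

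**(b)** For $\|z\|\le2B$ we have $\nabla f=(\partial_th,\ U\nabla_yh+\nabla Q)$. The vector $\nabla Q$ is a nonnegative multiple of $z$ and vanishes for $\|z\|\le B$. By (D2),

$$\langle U\nabla_yh,z\rangle=\langle\nabla_yh,y\rangle\ge-Y\sqrt{d_0}\,\|\nabla_yh\|.$$

Hence $\|\nabla f\|^2\ge(1-Y\sqrt{d_0}/B)(\|\nabla h\|^2+\|\nabla Q\|^2)$. For $\|z\|\ge2B$, we have $\|\nabla Q\|=\sqrt B$ while $\nabla h$ stays bounded. In both regions, (b) holds for large $B$.

**(c)** Decrease $\delta$ so that $\delta\le\min\{\delta_0,1/(\lambda\sqrt n)\}$. Say that a query *reveals* coordinate $k$ if $\partial_{y_k}h_i(t,y;\xi)\ne0$ there. A coordinate is *known* at a query if it was revealed in an earlier round, or earlier in the same round by the same client. At the output, every revealed coordinate is known.

*Step 1: unknown coordinates are small.* Fix the algorithm's randomness and all samples. A reply is determined by the query, the vector $U^\top\pi(z)$, and the revealed columns of $U$.

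Fix one query, or the output. List in order the queries on which it may depend, followed by itself. Let $p_1,\dots,p_L$ be the corresponding points $\pi(z)$, where $L\le RNI+1$. Let $E_l$ be the span of $p_1,\dots,p_l$ and of the columns revealed by these queries. Let $q_l$ be the normalized component of $p_l$ orthogonal to $E_{l-1}$, or zero if that component vanishes. The nonzero $q_l$ are orthonormal.

Condition on $O^\top p_1,\dots,O^\top p_{l-1}$ and on the columns revealed so far. These data determine $q_l$. They are unchanged if $O$ is multiplied on the left by an orthogonal map that fixes $E_{l-1}$ pointwise. By Haar invariance, $O^\top q_l$ is then zero or a uniform unit vector in a subspace of dimension at least $d-L-d_0$. So $\vartheta^2=\sum_l\|U^\top q_l\|^2$ satisfies

$$\mathbb E\vartheta^2\le \frac{Ld_0}{d-L-d_0}.$$

Write $p_L=q+q'$, with $q$ in the span of the $q_l$ and $q'$ in the span of the known columns. Then $\|U^\top q\|\le\vartheta\|q\|$. Projecting away from the range of $U$ gives $3B\ge\|p_L\|\ge(1-\vartheta)\|q\|$. If $\vartheta<1$, every unknown coordinate therefore satisfies

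$$|y_k|=|(U^\top q)_k|\le \frac{3B\vartheta}{1-\vartheta}.$$

Apply Markov's inequality and a union bound. For $d$ large, independently of the algorithm, the following holds with probability at least $0.9$: all unknown coordinates satisfy $|y_k|\le\delta$ at every query and at the output.

On this event, a block with at most $n/6$ known coordinates is quiet at $\lambda y$. By (D3), Lemma 2(e) then controls which unknown coordinates a query can reveal. The bound on $R$ implies that $R\le T$ or $RNI\le Tn/6$. We show in each case that $w$ is never revealed, which proves (c).

*Step 2: the case $R\le T$.* We claim that after $r$ rounds nothing beyond block $r$ is revealed. Assume this for some $r<T$, and consider round $r+1$. A client with $i\not\equiv r+1$ cannot reveal a coordinate of block $r+1$, by parity. It cannot reveal a later block, because the preceding block is quiet. A client with $i\equiv r+1$ cannot reveal block $r+2$ or any later block, for the same two reasons. This proves the claim.

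*Step 3: the case $RNI\le Tn/6$.* Order all queries consistently with time. Let $j^*$ be the last block in $[T]$ with more than $n/6$ coordinates revealed so far, and let $j^*=0$ if there is none. While $j^*<T$, blocks $j^*+1,\dots,T$ are quiet at each query. The query thus reveals at most one new coordinate of block $j^*+1$, and nothing beyond that block. Each increase of $j^*$ is by one and takes more than $n/6$ queries. Hence $j^*<T$ throughout. ∎

### B.4 Proof of Lemma 4

Let $\theta=1/K$, $M=3000\sqrt K$, $\varphi(t)=\psi(t-1)\psi(4-t)$ and $b(t)=\psi(3-|t|)$. Note that $D\ge K/2\ge6$. Define four functions by their derivatives:

$$\begin{aligned}
a'(t)&=(1+\theta)\psi(t)+124\varphi(t)\quad(t\ge0), && a\text{ even},\ a(0)=0,\\
u'(t)&=(1+s+2\theta)\psi(t+2)\psi(D+1-t)+248\varphi(t), && u(-2)=0,\\
p'(w)&=-2\psi(-w-1), && p(0)=0,\\
\chi'(w)&=2\psi(T|w|-1)\psi(3-|w|), && \chi(0)=0.
\end{aligned}$$

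The visible lane has profile $a$, and the hidden lane has profile $a-u$. Put

$$\Phi_i(y;\xi)=\frac{28}TP_i(Ty;\xi)-\chi(w),\qquad v=\frac{Mw}{1+u(t)},\qquad H(t,w)=u(t)\psi(v-1),$$

$$\tilde h_i(t,y;\xi)=a(t)-H(t,w)+p(w)+b(t)\Phi_i(y;\xi).$$

With $\psi$ and $\psi'$ evaluated at $v-1$,

$$\partial_tH=u'\Big(\psi-\frac u{1+u}v\psi'\Big),\qquad \partial_wH=M\frac u{1+u}\psi'. \tag{3}$$

The derivatives of $\psi(v-1)$ vanish unless $1<v<2$.

Each summand of $\tilde h_i$ is nonincreasing in every coordinate of $y$, so the $y$-derivatives never cancel. Since $u$ is bounded, (D1) and (D2) hold. Property (D3) holds with $\lambda=T$ and $\delta_0=\min\{1/M,1/T\}$.

We have $|\Phi|\le56+6=62$, and therefore $|b'\Phi|\le124\varphi(|t|)$. Moreover,

$$\|\nabla_y\tilde h\|\ge2\qquad\text{if }|t|\le2\text{ and }w\le2. \tag{4}$$

This follows from Lemma 2(c) when $|w|\le2/T$, from $\chi'=2$ when $2/T\le|w|\le2$, and from $p'=-2$ when $w\le-2$.

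The slopes of the two lanes are $\varsigma_0=a'+b'\Phi$ and $\varsigma_1=\varsigma_0-u'$. They satisfy

$$\operatorname{sign}(t)\,\varsigma_0\ge1+\theta\quad(|t|\ge1),\qquad \varsigma_1\le-(s+\theta)\quad(t\le D). \tag{5}$$

The first inequality follows from the bound on $|b'\Phi|$. It implies the second for $t\le-1$. For $-1\le t\le D$, use $\varsigma_0\le1+\theta+248\varphi$ and $u'=1+s+2\theta+248\varphi$.

**(a)** We have $\tilde h(-D,0)=a(D)\le(1+\theta)D+C$ and $\tilde h\ge a-u-62$. The function $a-u$ is at least $-C$ for $t\le4$. Its slope is at least $-(s+\theta)$ for $t\ge4$, and is positive beyond $D+1$. The gap is therefore at most $(1+s)D+C$, with $C$ independent of $C_1$. Choose $C_1$ to be this constant.

**(b)** If $|w|\le1/M$, then $\nabla H=0$. So (4) and (5) give $\|\nabla\tilde h\|\ge1+\theta$. Now let $t\le D$, with $w$ arbitrary. There are three cases.

- If $t\le-2$, then $\partial_t\tilde h=\varsigma_0$, and (5) applies.
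- If $|t|\le2$, then (4) applies unless $w>2$. In that case $v\ge2$, since $u(2)\le264$. So $\partial_t\tilde h=\varsigma_1$, and (5) applies.
- If $2\le t\le D$, then $u\ge1$ and $u'\le252$. By (2) and (3), $\partial_t\tilde h$ lies within $3u'\psi'\le756\psi'$ of $\varsigma_0$ or of $\varsigma_1$. Also $\|\nabla_y\tilde h\|\ge M\psi'/2$.

In the last case, (5) and the Cauchy–Schwarz inequality give

$$s+\theta\le|\partial_t\tilde h|+\frac{1512}M\|\nabla_y\tilde h\|\le\Big(1+\frac\theta4\Big)\|\nabla\tilde h\|.$$

Since $s\le1$, this yields $\|\nabla\tilde h\|\ge s+\theta/2$.

**(c)** Lemma 2(a) gives $|\Phi_i|\le C$. The claims follow from this, from (3), from Lemma 2(d), and from $b=0$ on $|t|\ge3$.

**(d)** Lemma 2(a) gives $\|\nabla\Phi_i\|\le C\sqrt T$ and $\|\nabla^2\Phi_i\|\le CT$. So $\|\nabla^2(b\Phi_i)\|\le CT\mathbf 1(|t|\le3)$. The functions $a'',p'',u',u''$ are bounded by $C$. Differentiating (3) gives

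$$\|\nabla^2H\|\le C\Big(1+\frac{M^2}{1+u}\Big).$$

Finally, $H=0$ for $t\le-2$, and $u\ge K/2$ for $t\ge K/2$. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 1

We work in normalized units, where $\Gamma\ge\rho/c_0$, $\Delta\ge1$ and $R_{\exp}=\Gamma e^K\mathcal B(1)$.

**Part (i).** In a walk, the error $e_k=g_k-\nabla f(z_k)$ has conditional second moment at most $\nu^2$. If $\|\nabla^2f\|\le\lambda$ along step $k$, then

$$f(z_{k+1})-f(z_k)\le-\gamma\|g_k\|+\gamma\|e_k\|+\frac{\lambda\gamma^2}2\le-\gamma\|\nabla f(z_k)\|+2\gamma\|e_k\|+\frac{\lambda\gamma^2}2. \tag{6}$$

Note that $\sum_j\theta_j\le1/50$. Outside the bad events listed below, we show by induction that

$$f(x_j)\le f(x_0)-j+6\sum_{l<j}\theta_l,\qquad \operatorname{dist}(x_j,S\cup\{x_0\})\le j+6. \tag{7}$$

*Curvature.* Assume (7) for $j$. If $j\le K+1$, the distance in (7) is at most $K-|j-K|+8$. If $j>K+1$, then

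$$0\le f(x_j)-f^*\le sK-(j-K-1).$$

So $0<s\le1$, and Lemma 1 gives $\operatorname{dist}(x_j,S)\le K-|j-K|+1$. In both cases, Lemma 1 gives $\|\nabla^2f\|\le\lambda_j$ on the unit ball around $x_j$. This ball contains the coarse walk.

*Coarse walk.* Write $\theta=\theta_j$. There are three bad events.

- The sum $\gamma\sum_k\|e_k\|$ exceeds $\theta$. This has probability at most $\theta^2$.
- A drawn index has $\|e_k\|>\theta$. This has probability at most $2\theta^2$.
- More than $\theta\tau$ indices have $\|\nabla f(z_k)\|\le1-2\theta$, but none of them is drawn. This has probability at most $e^{-1/\theta}$.

Their total probability is at most $\theta$. Suppose none occurs. If step 2 accepts no index, then at most $\theta\tau$ indices have $\|\nabla f(z_k)\|\le1-2\theta$. Summing (6) gives

$$f(x_{j+1})-f(x_j)\le-(1-\theta)(1-2\theta)+2\theta+\theta/2\le-1+6\theta,$$

so (7) holds for $j+1$. If an index is accepted, then $\|\nabla f(z)\|\le1$, and (6) gives $f(z)\le f(x_j)+1$. When $\epsilon=1$, the output is correct. Otherwise $s=1$ and $z\in S$.

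*Fine walk.* Set $e_k=0$ after the walk stops. The bad event is $\gamma\sum_k\|e_k\|>1$. The conditional means of the terms add up to at most $\gamma\tau\nu\le1/20$. The centered sum is a martingale with variance at most $\tau\gamma^2\nu^2\le1/(400J)$. By Chebyshev's inequality, the bad event has probability at most $1/(100J)$.

Suppose it does not occur. Whenever step $k$ is taken, we have $\gamma\sum_{l<k}\|\nabla f(z_l)\|\le5$. Iterates outside $S$ have gradient norm above $1$. Counting from the last iterate in $S$, step $k$ therefore stays within distance $5+2\gamma\le6$ of $S$. So (6) holds with $\lambda=3\Gamma e^6$, and $\lambda\tau\gamma^2\le1$.

If the threshold $4$ is reached, then $f(x_{j+1})\le f(z)-4+1+\frac12\le f(x_j)-1$, and (7) holds for $j+1$. If it is not reached, the average of $\|\nabla f(z_k)\|$ is at most $5/(\gamma\tau)=\epsilon/20$. The output is then correct with probability at least $19/20$.

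*Success and cost.* By (7), completing all $J$ phases would give $f(x_J)<f^*$. The failure probability is therefore at most $\frac1{50}+\frac1{100}+\frac1{20}<\frac13$.

The coarse walks use at most

$$C\,\Gamma e^K\mathcal B(1)\sum_je^{-|j-K|}(1+|j-K|)^{14}\le CR_{\exp}$$

rounds. For the fine walks, $J\tau\le C\Delta\Gamma/\epsilon^2$. If $\tau\ge J$, they use at most $CR_{\rm poly}$ rounds. If $\tau<J$, they use at most $CJ^2\sigma^2/(NI\epsilon^2)$ further rounds. In that case $\epsilon^{-2}\le\tau<J$, so the extra cost is at most $CJ^3\sigma^2/(NI)\le CR_{\exp}$.

When $s=0$, there is no fine walk and $\|x_j-x_0\|\le j\le K+1$. Assumption 2(b) is then not needed.

**Part (ii).** Take $\tilde h_i$ from Lemma 4, with $T$ to be chosen. Let $n=1+\lfloor c\sigma^2\rfloor$, so that the noise is at most $\sigma$. Define

$$q(t)=\int_{|t|}^\infty\psi(r-3)\psi(D-r)\,dr,\qquad V(t)=\frac\Gamma{16}\big(e^{(1-1/K)q(t)}-1\big), \tag{8}$$

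$$h_i(t,y;\xi)=\tilde h_i(t,y;\xi)+\zeta_i\int_0^t\Big(\frac\kappa2+V(r)\Big)dr.$$

Then $h=\tilde h$. The function $q$ is $1$-Lipschitz, constant on $|t|\le3$, and zero on $|t|\ge D$. It satisfies $q(t)\ge D-1-\max\{4,|t|\}$. For $K\ge K_0$ with $K_0$ large, it follows that:

- $|V'|\le(1-1/K)V+\Gamma/16$ everywhere;
- $V\ge c\Gamma e^{K/2}$ on $|t|\le K/2$;
- $V\ge c\Gamma e^K$ and $V'=0$ on $|t|\le3$.

Let $C$ be the constant in Lemma 4(c) and (d). Choose $c_0$ so that $C\le\Gamma/16$. Choose $K_0$ so that $CK\le V/(2K)$ on $|t|\le K/2$. Finally, choose $T=\lfloor c'\Gamma e^K\rfloor$ with a universal $c'$ so small that $CT\le V/4$ on $|t|\le3$. Enlarging $K_0$ ensures $T\ge1$.

Now $\|\nabla^2h_i\|\le\|\nabla^2\tilde h_i\|+|\zeta_i||V'|$. Considering $|t|\le3$, $3\le|t|\le K/2$ and $|t|>K/2$ in turn, we obtain

$$\|\nabla^2h_i\|\le|\zeta_i|V+\Gamma/8.$$

On the other hand,

$$L_0+|\partial_th_i|\ge L_0+\kappa/4+|\zeta_i|V-C\ge|\zeta_i|V+3\Gamma/16.$$

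So Lemma 3 applies with $\ell(r)=L_0+r$ and $\mu=\Gamma/16$. Take $\eta=1/(4K)$, $\delta=1/(3000\sqrt K)$ and $x_0=(-D,0)$.

Assumption 1 follows from Lemmas 3(a) and 4(a). By Lemmas 3(b) and 4(b), $\|\nabla f\|>s$ whenever $t\le D$. Hence $S\cup\{x_0\}\subseteq\{|t|\ge D\}$. On this set, $\nabla f_i-\nabla f=(\zeta_i\kappa/2,0)$. This gives Assumption 2(b) for every $\rho\ge1$, and identical gradients when $\kappa=0$. Assumption 2(a) holds because $\|\nabla f_i(x_0)\|\le C+\kappa/2\le\Gamma$.

The same two lemmas give $\|\nabla f\|>1\ge\epsilon$ whenever $|w|\le\delta$. By Lemma 3(c), any algorithm with $R\le\frac T{12}(1+\frac n{NI})$ fails on the random instance with probability at least $0.9$. It therefore does so on some fixed instance, and $R^*\ge cR_{\exp}$.

**Part (iii).** Let $\lambda=c\Gamma/\epsilon$, $T=\lfloor\Delta\lambda/(112\epsilon)\rfloor$ and $n=1+\lfloor c\sigma^2/\epsilon^2\rfloor$. Define

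$$h_i(t,y;\xi)=\frac{28\epsilon}\lambda P_i(\lambda y;\xi)+\frac{\zeta_i\kappa t}2.$$

For small $c$, Lemma 2 gives noise at most $\sigma$ and

$$\|\nabla^2h_i\|\le\Gamma/8\le L_0+|\partial_th_i|-\Gamma/8.$$

For small $c_0$ we have $T\ge1$, so the gap is at most $56\epsilon(T+1)/\lambda\le\Delta$.

Apply Lemma 3 with $\eta=1/5$, $\delta=\min\{1/2,2/\lambda\}$ and $x_0=0$. Then $\|\nabla f_i(x_0)\|\le C\epsilon+\kappa/2\le\Gamma$. At every point, Lemmas 2(b) and 3(b) give

$$\|\nabla f_i\|\le\kappa+3\|\nabla h\|+\|\nabla Q\|\le\kappa+\tfrac54\sqrt{10}\,\|\nabla f\|\le\kappa+4\|\nabla f\|.$$

By Lemma 2(c), $\|\nabla f\|\ge\frac85\epsilon$ whenever $|w|\le\delta$. Lemma 3(c) now gives $R^*\ge cR_{\rm poly}$.

Finally, if $K<K_0$, then $R_{\exp}\le CR_{\rm poly}$, since $\Delta\ge1\ge\epsilon$. Parts (i)–(iii) therefore prove the last assertion of the theorem. ∎

### C.2 Proof of Theorem 2

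We use the original units, and constants may now depend on $\alpha,L_0,L_1,\Delta$. Put $\ell(r)=L_0+L_1r^\alpha$. The case $\alpha=1$ follows from Theorem 1(i) and (ii).

**Upper bound for $\alpha<1$.** Along a unit-speed line, $(1+\|\nabla f_i\|)^{1-\alpha}$ has bounded derivative. So on the ball of radius $3\Delta/\epsilon$ around $x_0$, we have $\|\nabla^2f\|\le\lambda:=C\epsilon^{-\alpha/(1-\alpha)}$. Run normalized gradient descent with step length $\gamma=\epsilon/\lambda$ until $\|\nabla f\|\le\epsilon$. Inside the ball, each step lowers $f$ by at least $\gamma\epsilon/2$. The method therefore stops after a path of length at most $2\Delta/\epsilon$, without leaving the ball. It uses at most $1+2\Delta\lambda/\epsilon^2$ rounds.

**Lower bounds.** Take $\tilde h_i$ from Lemma 4 with $K=K_0$, $s=1$ and $n=1$. Take $q$ from (8), so that $q(0)\ge1$. Let $E=\Delta/(2K_0\epsilon)$, and let $W$ solve

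$$W'=\tfrac12\ell(W/4),\qquad W(0)=0.$$

For any $\upsilon\in(0,1]$ such that $W$ exists on $[0,\upsilon Eq(0)]$, put

$$V(t)=W\big(\upsilon Eq(t/E)\big),\qquad h_i(t,y)=\epsilon E\,\tilde h_i(t/E,y/E)+\zeta_i\int_0^tV(r)\,dr.$$

By Lemma 4(c) and (d),

$$|\partial_th_i|\ge V/2-C\epsilon,\qquad \|\nabla^2h_i\|\le\tfrac12\ell(V/4)+C\epsilon^2\big(1+T\mathbf 1(|t|\le3E)\big).$$

If $V\ge4C\epsilon$, then $|\partial_th_i|\ge V/4$. Otherwise $\ell(V/4)\le\frac43L_0$ for small $\epsilon$. In both cases $\ell(|\partial_th_i|)\ge\frac34\ell(V/4)$.

Since $V=V(0)$ on $|t|\le3E$, the hypothesis of Lemma 3 holds with $\mu=L_0/8$ for some

$$T\ge c\,\epsilon^{-2}\ell(V(0)/4).$$

Take $x_0=(-DE,0)$ and $\eta=1/(4K_0)$, and take $\delta$ small enough for Lemma 4(b). As in part (ii) above, the gap is at most $\Delta$, the client gradients coincide on $S\cup\{x_0\}$, and they have norm $O(\epsilon)$ at $x_0$. Points with $|w|\le\delta$ are not $\epsilon$-stationary. Hence $R^*\ge T/12$.

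If $\alpha<1$, then $W$ exists for all times and $W(r)\ge cr^{1/(1-\alpha)}$. Taking $\upsilon=1$ gives $T\ge c\epsilon^{-2-\alpha/(1-\alpha)}$, which matches the upper bound.

If $\alpha>1$, then $W$ blows up at a finite time $r_*$ that does not depend on $\epsilon$. For small $\epsilon$ we have $Eq(0)>r_*$. Letting $\upsilon Eq(0)$ increase to $r_*$ makes $V(0)$, and hence $T$, arbitrarily large. So $R^*=\infty$. ∎
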